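# Fluctuations in Nonlinear Networks of Phase Oscillators and the Validity of the Cycle-Space Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ sinusoidally coupled phase oscillators with white-noise disturbances is considered. Xi et al. computed the asymptotic variance of the phase differences of the linearized network and, for a uniform disturbance-damping ratio, expressed it through the cycle space. Here the linearization is removed. We study the long-time variance of the nonlinear network, conditional on no phase difference having reached $\pm\pi/2$. The synchronous phase differences are assumed to keep a margin from $\pm\pi/2$, and all constants depend only on this margin.

Let $\sigma^2$ be the largest line variance given by the formula, $n_c$ the number of nodes of the largest cycle-cluster, and $\ell$ the logarithm of $3n$ times the spectral condition number. For a uniform ratio and small $\sigma^2(\sqrt{n_c}+\ell)$, the formula is proven to have relative error $O(\sigma^2\sqrt{n_c})$. An explicit change of the line weights reduces this to $O(\sigma^2+\sigma^4n_c)$. For arbitrary ratios, with $\sigma^2$ and the error scale computed from the largest ratio, the linearized variance has error $O(\sigma^2(\sqrt n+\ell))$ when $\sigma^2(\sqrt n+\ell^2)$ is small. The square root is optimal: over networks with margin $\pi/4$ and condition number at most $n^3$, the linearized variance is uniformly asymptotically exact if and only if $\sigma^2\sqrt n\to0$.

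## 1. Introduction

Power grids and other networks of oscillators operate near a synchronous state. Disturbances make the phase difference in every line fluctuate, and the network leaves its secure domain when one of these differences reaches $\pm\pi/2$. The variances of the phase differences are therefore used to find vulnerable lines.

Xi, Wang, Cheng, Lin, van Schuppen and Zhang [1] computed these variances for the linearized system. Their main theorem gives the variance matrix in terms of the cycle space when the disturbance-damping ratio is uniform. The formula was extended to linearized systems with inertia in [2], and non-uniform disturbances were treated further in [3]. Linearized variances are used in [4, 5] to assess the time to desynchronization. These works do not bound the error of the linearization. For the nonlinear model, the small-noise metastability of rings is analyzed in [6]. The cycle space also enters synchronization tests [7] and error bounds for the linearized deterministic flow equations [8].

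For a uniform ratio the system is reversible, and the question is related to the Laplace approximation in dimension $d=n-1$ with a large parameter $\lambda$. For general potentials, the covariance error is of order at most $d^2/\lambda$ up to model-dependent factors [9], and higher-order expansions reach $d=o(\lambda)$ [10]. With unit weights and bounded degrees, $\lambda$ is of order $\sigma^{-2}$, so these results concern $n\sigma^2\to0$. For identical oscillators on a lattice, Newman and Wu [11] proved Gaussian fluctuations of the equilibrium measure when the temperature decreases fast enough with the size.

In this paper the variance formulas of [1] are proven, with error bounds, for the nonlinear system conditioned on staying in the secure domain. Under the margin and smallness conditions of Section 3, the contributions are:

1. an error bound for the cycle-space formula on every connected graph, with two-sided bounds on the desynchronization rate;
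2. a more accurate cycle-space formula which accounts for the shift of the mean phases caused by the noise;
3. an error bound for arbitrary ratios, where the system need not be reversible;
4. an example showing that the threshold $\sigma^2\sim n^{-1/2}$ is sharp.

To our knowledge these results are new.

Several ideas in the proofs are borrowed. Replacing the interaction by a convex one that rarely differs from it is the approach of [11]. The reversible case uses the Brascamp–Lieb inequality [12]. Expressing a variance through a linear equation with random coefficients follows the Helffer–Sjöstrand method, see [13]. Centering at the mean is the idea of statistical linearization.

Section 2 collects preliminaries, and Section 3 states the problem and the results. Section 4 treats examples, Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector and the largest absolute row sum of a matrix. Scalar functions act on vectors componentwise. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

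The constants $c,c_0,c_1,\dots$ are positive and, like those implied by $\lesssim$ and $O(\cdot)$, depend only on the margin $\gamma$ of Assumption 3.2. The value of $c$ may change between occurrences.

### 2.2. Graphs and the Cycle Space

Consider a connected simple graph with $n\ge2$ nodes, $m$ lines and incidence matrix $C\in\mathbb R^{n\times m}$. For positive weights $R=\operatorname{diag}(w_k)$, put $L=CRC^\top$ and $\|f\|_R^2=f^\top Rf$. The cycle space is $\ker C$. Its orthogonal complement is $\mathcal Y=\operatorname{range}C^\top$.

Two lines belong to the same *cycle-cluster* if some cycle contains both. A *single line* belongs to no cycle. Cycle-clusters and single lines are called *blocks*, and $n_c$ is the largest number of nodes in a block.

With an orthonormal basis $X_1,\dots,X_{m-n+1}$ of $\ker(CR^{1/2})$, define
$$\widehat Q=\widehat Q(R)=R^{-1/2}\Big(I-\sum_iX_iX_i^\top\Big)R^{-1/2},\qquad P=\widehat QR,\qquad r_k=\widehat Q_{kk},\qquad r=\max_kr_k .$$
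The matrix $P$ is, up to transposition, the cutset projection of [7]. The following facts are classical.

**Lemma 2.1.**

(i) If the columns of $N$ form a basis of $\mathcal Y$, then $\widehat Q=N(N^\top RN)^{-1}N^\top$.

(ii) $P$ is the projection onto $\mathcal Y$ that is orthogonal for $\|\cdot\|_R$. With conductances $w_k$, the number $r_k$ is the effective resistance of line $k$, and $P_{kj}$ is the current in line $j$ when a unit current is sent between the ends of line $k$.

(iii) $P$ is block diagonal. The sum of $w_kr_k$ over a block with $n'$ nodes is $n'-1$, and the sum over all lines is $n-1$.

(iv) If $y\in\mathcal Y$, then $y_k^2\le r_k\sum_jw_jy_j^2$, where $j$ runs over the block of $k$.

Indeed, the columns of $R^{1/2}N(N^\top RN)^{-1/2}$ form an orthonormal basis of $\ker(CR^{1/2})^\perp$. This gives (i) and (ii); see [14, Chapter 2] for the electrical interpretation. Every cycle lies in one block, so the kernel splits over the blocks, and taking traces gives (iii). Part (iv) follows from $y=Py$, $\widehat QR\widehat Q=\widehat Q$ and the Cauchy–Schwarz inequality.

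### 2.3. The Asymptotic Variance

Let $v$ be a standard Brownian motion and let $A$ be symmetric positive definite. The system $dz=-Az\,dt+M\,dv$ has the asymptotic variance
$$S(A)=\int_0^\infty e^{-At}MM^\top e^{-At}\,dt,\qquad AS(A)+S(A)A=MM^\top .$$
For nonlinear systems we use the following special case of [15, Theorem 1.1].

**Theorem 2.2.** Let $dz=f(z)\,dt+M\,dv$ with $f$ bounded and Lipschitz and $MM^\top$ positive definite. Let $\tau$ be the exit time from a bounded connected open set $\Theta$. There are a probability measure $\nu$ on $\Theta$ and a number $\lambda_*\ge0$ such that
$$\mathbb P_\nu(z(t)\in\cdot\,,\ \tau>t)=e^{-\lambda_*t}\nu\qquad(t\ge0).$$
For every initial point in $\Theta$, the law of $z(t)$ given $\tau>t$ converges to $\nu$ in total variation, and $e^{\lambda_*t}\mathbb P(\tau>t)$ has a positive finite limit.

## 3. Problem Formulation and the Main Results

**Definition 3.1.** The disturbed network of phase oscillators is
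$$D\,d\delta=\big(\omega-CK\sin(C^\top\delta)\big)dt+B\,dv .$$
Here $\delta$ contains the phases and $\omega$ the natural frequencies. The positive diagonal matrices $D=\operatorname{diag}(d_i)$, $K=\operatorname{diag}(K_k)$ and $B=\operatorname{diag}(b_i)$ contain the dampings, coupling strengths and disturbance strengths.

**Assumption 3.2.** There are $\tilde\delta\in\mathbb R^n$, $\tilde\omega\in\mathbb R$ and $\theta\equiv C^\top\tilde\delta\pmod{2\pi}$ such that
$$\tilde\omega D\mathbf 1=\omega-CK\sin\theta,\qquad |\theta_k|\le\pi/2-\gamma\quad\text{for all }k,$$
with a margin $\gamma\in(0,\pi/2]$.

Put $w_k=K_k\cos\theta_k$, and let $y=C^\top(\delta-\tilde\delta)$ be the deviations of the phase differences. Let $\lambda_2\le\dots\le\lambda_n$ be the positive eigenvalues of $D^{-1/2}LD^{-1/2}$. Let the columns of $U$ be corresponding orthonormal eigenvectors, and define
$$\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_n),\quad z=U^\top D^{1/2}(\delta-\tilde\delta),\quad N=C^\top D^{-1/2}U,\quad M=U^\top D^{-1/2}B .$$
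Then $N^\top RN=\Lambda$ and, without any approximation,
$$dz=-N^\top R\,\phi(Nz)\,dt+M\,dv,\qquad y=Nz,\qquad \phi_k(x)=\frac{\sin(\theta_k+x)-\sin\theta_k}{\cos\theta_k}. \tag{3.1}$$

Replacing $\phi_k(x)$ by $x$ gives the system of [1], whose asymptotic output variance is $Q_y=NS(\Lambda)N^\top$. With $\beta=\max_ib_i^2/d_i$ we have $0\prec MM^\top\preceq\beta I$.

The nonlinear system leaves the secure domain almost surely. The counterpart of $Q_y$ is therefore the variance during secure operation.

**Definition 3.3.** Let $\tau$ be the exit time of (3.1) from the bounded convex set
$$\Theta=\{z:\ |\theta_k+(Nz)_k|<\pi/2\text{ for all }k\}.$$
The *nonlinear asymptotic variance* and *mean* are
$$Q_{\rm nl}=\lim_{t\to\infty}\operatorname{Cov}(y(t)\mid\tau>t),\qquad \mu_{\rm nl}=\lim_{t\to\infty}\mathbb E(y(t)\mid\tau>t).$$
By Theorem 2.2 they exist and do not depend on the initial point in $\Theta$. The number $\lambda_*$ is the *desynchronization rate*.

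**Problem 3.4.** Determine how well $Q_y$ approximates $Q_{\rm nl}$, uniformly over networks.

The error of a symmetric matrix $Q$ is measured by
$$\operatorname{err}(Q)=\inf\Big\{\varepsilon\ge0:\ -\varepsilon\tfrac\beta2\widehat Q\preceq Q_{\rm nl}-Q\preceq\varepsilon\tfrac\beta2\widehat Q\Big\}.$$
The bounds involve
$$\sigma_k^2=\tfrac\beta2r_k,\qquad \sigma=\max_k\sigma_k,\qquad \ell=\log\frac{3n\lambda_n}{\lambda_2},\qquad \chi(j)=\min\{\sqrt j,\ \|P\|_\infty^2\}.$$
If $\theta=0$, we put $\chi(j)=1$ instead. In all cases $\chi(j)\ge1$.

**Assumption 3.5.** The ratio is uniform: $b_i^2/d_i=\beta$ for all $i$.

Under this assumption, the main theorem of [1] states that $Q_y=\frac\beta2\widehat Q$. Our main result is its nonlinear version.

**Theorem 3.6.** There are $c_0,c_1>0$, depending only on $\gamma$, with the following property. Let Assumptions 3.2 and 3.5 hold, put $\eta=\sigma^2\chi(n_c)\le\sigma^2\sqrt{n_c}$, and suppose that $\eta+\sigma^2\ell\le c_0$. Then
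$$(1-c_1\eta)\,\tfrac\beta2\widehat Q\ \preceq\ Q_{\rm nl}\ \preceq\ (1+c_1\eta)\,\tfrac\beta2\widehat Q, \tag{3.2}$$
$$\lambda_2e^{-c_1/\sigma^2}\le\lambda_*\le\lambda_2e^{-c_0/\sigma^2}. \tag{3.3}$$

The formula of [1] is recovered as the limit of $Q_{\rm nl}/\beta$ for $\beta\to0$. By (3.3), the largest variance in that formula determines $\log(\lambda_2/\lambda_*)$ up to a constant factor.

The factor $\chi(n_c)$ in (3.2) comes from a shift of the mean phases, which can be corrected for.

**Theorem 3.7.** Under the hypotheses of Theorem 3.6, define
$$\mu^0=\tfrac12P\operatorname{col}(\sigma_k^2\tan\theta_k),\qquad R^0=\operatorname{diag}\big(K_k\cos(\theta_k+\mu_k^0)\big).$$
Then the weights in $R^0$ are positive, and
$$\|\mu_{\rm nl}-\mu^0\|_\infty\le c_1\eta(\sigma+\eta),\qquad \operatorname{err}\big(\tfrac\beta2\widehat Q(R^0)\big)\le c_1(\sigma^2+\eta^2).$$

The vector $\mu^0$ is the usual first correction to the mean in Laplace's method, see [9]. What is new is the range in which it is justified.

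Next, Assumption 3.5 is dropped.

**Theorem 3.8.** Let Assumption 3.2 hold and let the ratios $b_i^2/d_i$ be arbitrary. If $\sigma^2(\chi(n)+\ell^2)\le c_0$, then
$$\operatorname{err}(Q_y)\le c_1\sigma^2(\chi(n)+\ell),\qquad \lambda_*\le\lambda_2e^{-c_0/(\ell\sigma^2)} .$$

Since $Q_y\succeq\frac12\min_i(b_i^2/d_i)\,\widehat Q$ by [1], the error relative to $Q_y$ is at most $\operatorname{err}(Q_y)$ times the quotient of the largest and smallest ratios.

The square root in these bounds cannot be improved.

**Theorem 3.9.** There is an absolute constant $c_*>0$ with the following property. For every $n\ge1/c_*$ there are a network with $n$ nodes, margin $\pi/4$ and $\lambda_n/\lambda_2\le n^3$, and a line $k$, such that
$$(Q_{\rm nl})_{kk}\ge(1+c_*\sigma^2\sqrt n)\,(Q_y)_{kk}$$
for every uniform ratio $\beta$ with $\sigma^2\sqrt n\le c_*$.

**Corollary 3.10.** Let $s_n>0$. Consider all networks with $n$ nodes, margin $\pi/4$, $\lambda_n/\lambda_2\le n^3$ and $\sigma^2\le s_n$. The supremum of $\operatorname{err}(Q_y)$ over this class tends to zero as $n\to\infty$ if and only if $s_n\sqrt n\to0$. The same holds for the subclass with a uniform ratio.

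## 4. Case study

**Example 4.1.** For a tree, $P=I$. For a cycle of length $j$ with equal weights, $\|P\|_\infty=2(j-1)/j$. For a complete graph with equal weights, $P=C^\top C/n$ and $\|P\|_\infty=2(n-1)/n$.

Hence $\chi\le4$ for every network whose blocks are single lines, equally weighted cycles or equally weighted complete graphs. For a uniform ratio, the cycle-space formula then has relative error $O(\sigma^2)$ as soon as $\sigma^2\ell$ is small.

**Example 4.2.** Let $n\ge4$, and let $J$ be the largest integer with $3J^2-J+2\le n$. Then $J\ge\sqrt{n/12}$. Join nodes 1 and 2 by a line with index $0$ and by $J$ internally disjoint paths of $3J$ lines each. Direct all these lines from node 1 towards node 2. Attach the remaining nodes to node 1 as leaves, with $\theta_k=0$.

Put $\vartheta=\pi/12$ and $\theta_0=\vartheta$. Along each path repeat the angles
$$2\vartheta+\vartheta/J,\quad-\vartheta,\quad-\vartheta$$
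$J$ times. They add up to $\vartheta$, so $\theta\in\mathcal Y$. Take $K_k=1/\cos\theta_k$, $\omega=CK\sin\theta$, $d_i=1$ and $b_i^2=\beta$. Then $\gamma=\pi/4$ is a margin and all weights equal one. As for every connected graph with unit weights, $n^{-2}\le\lambda_2\le\lambda_n\le n$.

A unit current from node 1 to node 2 sends $3/4$ through line $0$ and $1/(4J)$ through each path. Thus $r_0=3/4$. All path lines have the same effective resistance $r'$, with $0\le1-r'\le1/(3J)$. Also $3\beta/8\le\sigma^2\le\beta/2$. Since $\tan2\vartheta-2\tan\vartheta>1/25$,
$$\mu_0^0\ \ge\ \frac12\cdot\frac1{4J}\cdot J^2\cdot\frac{\beta r'}2\,(\tan2\vartheta-2\tan\vartheta)\ \ge\ \frac{J\beta}{600}. \tag{4.1}$$

Now send a unit current between the ends of a path line $k$. At most $1$ flows through $k$. The remainder, at most $1/(3J)$, flows along the rest of that path and then through parallel branches with at most $3J$ lines each. So $\sum_j|P_{kj}|\le3$, and
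$$|\mu_k^0|\le\tfrac32\sigma^2\qquad\text{on all path lines.} \tag{4.2}$$

The noise slightly weakens every path line. These effects accumulate in line $0$, whose mean phase difference moves by an amount of order $\sigma^2\sqrt n$.

## 5. The Proofs

The three upper bounds are proven together.

- For Theorems 3.6 and 3.7, put $h=1$ and $\chi=\chi(n_c)$.
- For Theorem 3.8, put $h=\ell$ and $\chi=\chi(n)$.

The hypothesis is then $\sigma^2(\chi+h\ell)\le c_0$. The constant $c_0$ is decreased finitely many times, and the other constants do not depend on it.

Put $\kappa=1/\sin\gamma$. All derivatives of $\phi_k$ of positive order are bounded by $\kappa$, and $\phi_k(0)=0$, $\phi_k'(0)=1$, $\phi_k''(0)=-\tan\theta_k$. Define
$$\epsilon_0=\frac1{4\kappa},\qquad\epsilon=\frac{\epsilon_0}{\sqrt h},\qquad\Xi=\frac{\epsilon^2}{\sigma^2}.$$
Since $h^2\sigma^2\le h\ell\sigma^2\le c_0$, for small $c_0$ we have
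$$\sigma\le\epsilon^2,\qquad \Xi\ge1/\sigma,\qquad\Xi\ge\epsilon_0^2\ell/c_0. \tag{5.1}$$

Write $|a|_\pm=|\Lambda^{\pm1/2}a|$, and let $N_k^\top$ be row $k$ of $N$. Lemma 2.1 gives
$$\widehat Q=N\Lambda^{-1}N^\top,\qquad\|Nz\|_R=|z|_+,\qquad|N^\top Rf|_-\le\|f\|_R,\qquad|N_k|_-^2=r_k. \tag{5.2}$$

The first lemma is deterministic. Let $p$ solve $p'=1+\lambda_2p/4$ with $p(0)=1/\lambda_n$. Then
$$\int_0^\infty\frac{dt}{p}=\log\Big(1+\frac{4\lambda_n}{\lambda_2}\Big)\le\ell .$$
For functions on $[0,\infty)$ put $\|u\|_2^2=\int|u|^2dt$ and $[u]_\pm^2=\int p|u|_\pm^2dt$.

**Lemma 5.1.** Let $A$ and $H(t)$ be symmetric, with $A,H(t)\succeq\Lambda/2$ and
$$\|\Lambda^{-1/2}(H(t)-A)\Lambda^{-1/2}\|\le\frac1{4\sqrt\ell}.$$
If $u'=-H(t)u+g(t)$ with $H$ and $g$ continuous, then
$$\|u\|_2+[u]_+\le14\big(|u(0)|_-+\sqrt\ell\,[g]_-\big).$$

*Proof.* It suffices to take all integrals over a finite interval $[0,T]$. We have
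$$(|u|^2)'\le-|u|_+^2+2|u|_+|g|_-\le-\tfrac12|u|_+^2+2|g|_-^2 .$$
With $\lambda_2|u|^2\le|u|_+^2$, this gives $(p|u|^2)'\le|u|^2-\frac14p|u|_+^2+2p|g|_-^2$. Integrating and using $p(0)|u(0)|^2\le|u(0)|_-^2$ yields
$$[u]_+\le2|u(0)|_-+2\|u\|_2+3[g]_- .$$

Next, $\|e^{-At}a\|_2^2\le\frac12a^\top A^{-1}a\le|a|_-^2$. Apply Duhamel's formula to $u'=-Au+g-(H-A)u$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|u\|_2\le|u(0)|_-+\int\Big(|g|_-+\frac{|u|_+}{4\sqrt\ell}\Big)dt\le|u(0)|_-+\sqrt\ell\,[g]_-+\tfrac14[u]_+ .$$
Combining the last two displays gives $\|u\|_2\le3|u(0)|_-+\frac72\sqrt\ell[g]_-$ and $[u]_+\le8|u(0)|_-+10\sqrt\ell[g]_-$. ∎

We now introduce a modified system. Fix a center $\mu\in\mathbb R^m$ with $\|\mu\|_\infty\le\epsilon_0$. Let $\psi_k$ be the $C^1$ function that equals $\phi_k$ on $[\mu_k-\epsilon,\mu_k+\epsilon]$ and is affine on either side. Then $\psi_k'$ is $\kappa$-Lipschitz, and
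$$|\psi_k'-\phi_k'(\mu_k)|\le\frac1{4\sqrt h},\qquad\frac12\le\psi_k'\le\frac32,\qquad|\psi_k'-\phi_k'|(\mu_k+x)\le\kappa(|x|-\epsilon)_+. \tag{5.3}$$
The map $F(z)=N^\top R\psi(Nz)$ has the Jacobian $H(z)=N^\top R\operatorname{diag}(\psi'(Nz))N$, and $\frac12\Lambda\preceq H\preceq\frac32\Lambda$.

Two solutions of
$$d\bar z=-F(\bar z)\,dt+M\,dv \tag{5.4}$$
with the same noise approach each other at rate at least $\lambda_2/2$. For a two-sided Brownian motion, the solutions started from $0$ at time $-T$ therefore converge in $L^2$ to the unique stationary solution $\bar z(t)$. The same contraction shows that $\bar z(0)$ is $L^2$-continuous in $\mu$, because a small change $\mu'-\mu$ changes $F(z)$ by at most a constant times $|\mu'-\mu|(1+|z|)$.

Write $\bar z=\bar z(0)$, and put
$$\xi=N(\bar z-\mathbb E\bar z),\qquad\bar H=\mathbb EH(\bar z),\qquad V=H(\bar z)-\bar H .$$

**Lemma 5.2.** For all $a\in\mathbb R^{n-1}$:

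(i) $\log\mathbb E\exp(a^\top(\bar z-\mathbb E\bar z))\lesssim\beta|a|_-^2$;

(ii) $|\operatorname{Var}(a^\top\bar z)-a^\top S(\bar H)a|\lesssim h\sigma^2\beta|a|_-^2$.

*Proof.* We first record consequences of (i). It gives $\operatorname{Var}(a^\top\bar z)\lesssim\beta|a|_-^2$. Taking multiples of $N_k$ for $a$ gives
$$\mathbb P(|\xi_k|\ge x)\le2e^{-cx^2/\sigma_k^2},\qquad\mathbb E|\xi_k|^j\lesssim\sigma_k^j\quad(j\le4). \tag{5.5}$$
Since $\psi_k'$ is Lipschitz, (5.2) then gives, for every deterministic $g$,
$$\mathbb E|Vg|_-^2\le\sum_kw_k\operatorname{Var}\big(\psi_k'(N_k^\top\bar z)\big)(Ng)_k^2\lesssim\sigma^2|g|_+^2. \tag{5.6}$$

*The case $h=1$.* Here $MM^\top=\beta I$ and $S(\bar H)=\frac\beta2\bar H^{-1}$. The density of $\bar z$ is proportional to $e^{-\Psi}$, with $\nabla\Psi=2F/\beta$.

The Brascamp–Lieb inequality [12, Theorem 4.1] states that $\operatorname{Var}(a^\top z)\le\mathbb E[a^\top(\nabla^2\Psi)^{-1}a]$ for such a density whenever $\Psi\in C^2$ and $\nabla^2\Psi\succ0$. Applied to the exponential tilts of the density, it bounds the second derivative of $t\mapsto\log\mathbb Ee^{ta^\top\bar z}$ by $\beta|a|_-^2$. This proves (i).

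Put $g=\bar H^{-1}a$, so that $|g|_+\le2|a|_-$. We have
$$H^{-1}=\bar H^{-1}-\bar H^{-1}V\bar H^{-1}+\bar H^{-1}VH^{-1}V\bar H^{-1}$$
and $\mathbb EV=0$. The Brascamp–Lieb inequality therefore gives
$$\operatorname{Var}(a^\top\bar z)\le\tfrac\beta2a^\top\bar H^{-1}a+\beta\,\mathbb E|Vg|_-^2 .$$

Integration by parts gives $\mathbb E[(\bar z-\mathbb E\bar z)F^\top]=\frac\beta2I$ and $\mathbb E[FF^\top]=\frac\beta2\bar H$. Hence
$$0\le\mathbb E\big(a^\top(\bar z-\mathbb E\bar z)-g^\top F\big)^2=\operatorname{Var}(a^\top\bar z)-\tfrac\beta2a^\top\bar H^{-1}a .$$
Together with (5.6), these two bounds prove (ii).

*The case $h=\ell$.* We use three standard facts about a Wiener functional $Y\in\mathbb D^{1,2}$ with Malliavin derivative $\mathcal DY$; see [16] and [17, Chapter 5].

- The Poincaré inequality: $\operatorname{Var}Y\le\mathbb E\|\mathcal DY\|_2^2$.
- Duality: $\mathbb E[Y\int f^\top dv]=\mathbb E\int f^\top\mathcal DY\,dt$ for deterministic $f\in L^2$.
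- If $\|\mathcal DY\|_2\le b$ almost surely, then $\mathbb Ee^{Y-\mathbb EY}\le e^{b^2/2}$. This follows from the Gaussian logarithmic Sobolev inequality by Herbst's argument.

Let $Y=a^\top\bar z(0)$. Its derivative at time $-t$ is $M^\top u(t)$, where
$$u'=-H(\bar z(-t))u,\qquad u(0)=a .$$
For the solution started at time $-T$, this is the variational equation [16, Section 2.2]. It passes to the limit because $\mathcal D$ is closed, $H$ is Lipschitz and $|u(t)|\le e^{-\lambda_2t/2}|a|$.

By (5.3), Lemma 5.1 applies to every path, with $A=N^\top R\operatorname{diag}(\phi'(\mu))N$. Thus $\|\mathcal DY\|_2\le14\sqrt\beta|a|_-$, which proves (i).

For (ii), put $u_0(t)=e^{-\bar Ht}a$ and $Y_0=\int_{-\infty}^0u_0(-t)^\top M\,dv(t)$. Then $\operatorname{Var}Y_0=a^\top S(\bar H)a$, and Lemma 5.1 gives $\|u_0\|_2+[u_0]_+\lesssim|a|_-$.

With $V(t)=H(\bar z(-t))-\bar H$, the difference $\Delta=u-u_0$ satisfies $\Delta(0)=0$ and
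$$\Delta'=-H(\bar z(-t))\Delta-Vu_0,\qquad(\mathbb E\Delta)'=-\bar H\,\mathbb E\Delta-\mathbb E[V\Delta].$$
The second equation uses $\mathbb EV(t)=0$. Lemma 5.1 and (5.6), applied to the first equation, give
$$\mathbb E\big(\|\Delta\|_2^2+[\Delta]_+^2\big)\lesssim\ell\,\mathbb E[Vu_0]_-^2\lesssim\ell\sigma^2|a|_-^2 .$$
At each time, again by (5.6),
$$|\mathbb E[V\Delta]|_-=\sup_{|g|_+=1}\mathbb E[(Vg)^\top\Delta]\lesssim\sigma\big(\mathbb E|\Delta|_+^2\big)^{1/2}.$$
Lemma 5.1, applied to the second equation, now gives $\|\mathbb E\Delta\|_2\lesssim\ell\sigma^2|a|_-$. Finally, by the Poincaré inequality and duality,
$$\begin{aligned}|\operatorname{Var}Y-\operatorname{Var}Y_0|&\le\operatorname{Var}(Y-Y_0)+2|\operatorname{Cov}(Y_0,Y-Y_0)|\\&\le\beta\,\mathbb E\|\Delta\|_2^2+2\beta\|u_0\|_2\|\mathbb E\Delta\|_2\lesssim\ell\sigma^2\beta|a|_-^2 .\end{aligned}$$
This proves (ii). ∎

Next the center is chosen to be the mean. Put $s=\operatorname{col}(\sigma_k^2)$. For $\theta\ne0$, define a norm on $\mathbb R^m$ according to which term attains the minimum in $\chi$.

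**(a)** If it is the square root, put
$$\|f\|_*^2=r\max_{\mathcal C}\sum_{k\in\mathcal C}w_kf_k^2 .$$
Here $\mathcal C$ runs over the blocks if $h=1$, and $\mathcal C$ is the set of all lines if $h=\ell$. By Lemma 2.1, the induced norm is $\|P\|_*=1$, and $\|s\|_*\le\sigma^2\chi$.

**(b)** Otherwise put $\|f\|_*=\|f\|_\infty$.

In both cases the norm is monotone in the absolute values of the coordinates, and
$$\|y\|_\infty\le\|y\|_*\quad(y\in\mathcal Y),\qquad\|P\|_*\ge1,\qquad\|P\|_*^2\|s\|_*\le\sigma^2\chi. \tag{5.7}$$
Define also $\Gamma_k(\mu)=\mathbb E\psi_k(\mu_k+\xi_k)-\mu_k$.

**Lemma 5.3.** There is a center $\mu\in\mathcal Y$ such that
$$\mathbb EN\bar z=\mu,\qquad\mu=-P\Gamma(\mu),\qquad\|\mu\|_R\lesssim\sigma\sqrt{\beta n}.$$
If $\theta=0$, one can take $\mu=0$. Otherwise, $\|\mu\|_*\lesssim\|P\|_*\|s\|_*$.

*Proof.* For $\theta=0$ and $\mu=0$ the drift is odd, so the claims follow by symmetry.

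Let $\theta\ne0$. Since $\mathbb E\xi=0$ and the derivatives of $\psi_k$ and $\phi_k$ are $\kappa$-Lipschitz, (5.5) gives
$$|\Gamma_k(\mu)|\le\tfrac\kappa2\mu_k^2+\tfrac\kappa2\mathbb E\xi_k^2\le\tfrac\kappa2\mu_k^2+\tfrac{c_2}2\sigma_k^2. \tag{5.8}$$
Put $\rho=c_2\|P\|_*\|s\|_*$. By (5.7), $\rho\le\|P\|_*\rho\le c_2c_0\le\epsilon_0$. For $\mu\in\mathcal Y$ with $\|\mu\|_*\le\rho$,
$$\|P\Gamma(\mu)\|_*\le\tfrac\kappa2\|P\|_*\rho^2+\tfrac12\rho\le\rho .$$
Brouwer's theorem gives a fixed point $\mu=-P\Gamma(\mu)$ in this ball. Equivalently, $P\,\mathbb E\psi(\mu+\xi)=0$.

Put $\bar y=\mathbb EN\bar z$. Stationarity gives $\mathbb EF(\bar z)=0$, and hence $P\,\mathbb E\psi(\bar y+\xi)=0$. Subtract the two equations and take the $R$-inner product with $\mu-\bar y\in\mathcal Y$. Since $\psi_k'\ge\frac12$, this yields $\mu=\bar y$.

Finally, (5.8) gives $\|\mu\|_R\le\frac18\|\mu\|_R+\frac{c_2}2\|s\|_R$, and $\|s\|_R^2\le\sigma^2\beta n/2$ by Lemma 2.1(iii). ∎

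This center is fixed from now on. The next lemma returns to the original system.

**Lemma 5.4.** We have $\lambda_*\le\lambda_2e^{-c\Xi}$. Moreover, there is a random vector $Z$ with law $\nu$ such that, for $T=\Xi/\lambda_2$,
$$\mathbb E|Z-\bar z(T)|_+^2\lesssim\beta\sigma^4 .$$

*Proof. Step 1: the modification is rarely felt.* Put $\epsilon_k=\epsilon\sigma_k/\sigma$ and
$$\mathcal B=\{z:\ |(Nz)_k-\mu_k|\le\epsilon_k\text{ for all }k\}.$$
On $\mathcal B$ the drifts of (3.1) and (5.4) agree, and $\|Nz\|_\infty\le2\epsilon_0\le\gamma/2$. By Lemmas 2.1 and 5.3 and by (5.1),
$$|z|_+\le\|\mu\|_R+\epsilon\sqrt{n/r}\lesssim\epsilon\sqrt{n/r}\qquad(z\in\mathcal B). \tag{5.9}$$
Hence, on $\mathcal B$ and for some $c_3\ge1$,
$$|N_k^\top F(z)|\le\lambda_n\sqrt{r_k}\,\kappa|z|_+\le c_3\lambda_n\sqrt n\,\epsilon_k .$$

Divide $[0,T]$ into $O(\sqrt n\,\lambda_nT)$ intervals of length at most $1/(3c_3\lambda_n\sqrt n)$. On one interval, the Brownian motion $N_k^\top Mv$ gains variance at most $\sigma_k^2$, because $|N_k|^2\le\lambda_nr_k$.

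Suppose that, for all $k$ and all intervals, both $|\xi_k|$ at the left endpoint and the largest displacement of $N_k^\top Mv$ from that endpoint are less than $\epsilon_k/3$. While the process is in $\mathcal B$, the drift contributes at most $\epsilon_k/3$ per interval. So the process cannot reach the boundary of $\mathcal B$.

Let $\mathcal A$ be the event that $\bar z(t)\in\mathcal B$ for all $t\in[0,T]$. By (5.5), the reflection principle and $m\le n^2$,
$$\mathbb P(\mathcal A^c)\lesssim n^{5/2}\frac{\lambda_n}{\lambda_2}\,\Xi\,e^{-c\Xi}\le\Xi\,e^{3\ell-c\Xi}.$$
By (5.1), for small $c_0$ we obtain $\mathbb P(\mathcal A^c)\le q:=e^{-c\Xi}$, with a smaller $c$.

*Step 2: contraction.* Let $|\theta_k+x|\le\pi/2$ and $|x'|\le\gamma/2$. The product formula for a difference of sines gives
$$(\phi_k(x)-\phi_k(x'))(x-x')\ge c_4(x-x')^2,\qquad c_4=\tfrac2\pi\sin\tfrac\gamma4. \tag{5.10}$$
Consequently, two solutions of (3.1) with the same noise satisfy
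$$|z(t)-z'(t)|\le e^{-c_4\lambda_2t}|z(0)-z'(0)| \tag{5.11}$$
as long as $z$ stays in $\overline\Theta$ and $z'$ stays in $\mathcal B$.

*Step 3: the rate.* Let $G$ be the set of points of $\mathcal B$ from which the solution of (3.1) stays in $\mathcal B$ during $[0,T]$ with probability at least $1-\sqrt q$. Step 1 and Markov's inequality give $\mathbb P(\bar z\in G)\ge1-\sqrt q$.

Put $d_*=\gamma/(2\sqrt{\lambda_nr})$. If $|z-z'|<d_*$, then $\|N(z-z')\|_\infty<\gamma/2$. So the open $d_*$-neighborhood $G^+$ of $G$ lies in $\Theta$. By (5.9), the diameter of $\mathcal B$ is $O(e^{\ell/2}d_*)$.

Take $z(0)\in G^+$ and $z'(0)\in G$ at distance less than $d_*$. Drive $z$, $z'$ and $\bar z$ by the same noise. With probability at least $1-3\sqrt q$, the following all hold: $z'$ stays in $\mathcal B$ during $[0,T]$, the event $\mathcal A$ occurs, and $\bar z(T)\in G$.

On this event, (5.11) keeps $z$ within $d_*$ of $z'$, so $\tau>T$. Applying (5.11) to $z$ and $\bar z$ then gives
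$$|z(T)-\bar z(T)|\le O(e^{\ell/2-c_4\Xi})\,d_*<d_* .$$
Therefore $\mathbb P_z(\tau>T,\ z(T)\in G^+)\ge1-3\sqrt q$ for all $z\in G^+$. Integration with respect to $\nu$ yields
$$e^{-\lambda_*T}\nu(G^+)\ge(1-3\sqrt q)\,\nu(G^+).$$
Here $\nu(G^+)>0$, because the killed nondegenerate diffusion reaches every nonempty open subset of $\Theta$ with positive probability. Thus
$$e^{-\lambda_*T}\ge1-3\sqrt q, \tag{5.12}$$
which proves the bound on $\lambda_*$.

*Step 4: fourth moments.* Use (5.10) with $x'=0$. On $\Theta$, the generator of (3.1) applied to $|z|^4$ is at most
$$-4c_4\lambda_2|z|^4+2\beta(n+1)|z|^2\le-2c_4\lambda_2|z|^4+O(\beta^2n^2/\lambda_2).$$
Apply Itô's formula to $e^{2c_4\lambda_2t}|z(t)|^4$ up to time $\tau\wedge T$, with $z(0)\sim\nu$. Keeping only the event $\tau>T$ gives
$$e^{-\lambda_*T}\mathbb E_\nu|z|^4\le e^{-2c_4\Xi}\mathbb E_\nu|z|^4+O(\beta^2n^2/\lambda_2^2).$$
By (5.12), $\mathbb E_\nu|z|^4\lesssim(\beta n/\lambda_2)^2$. The same bound holds for $\bar z$. Indeed, $\sqrt{\lambda_2}\,|\bar z|\le\|\mu\|_R+\|\xi\|_R$, and
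$$(\mathbb E\|\xi\|_R^4)^{1/2}\le\sum_kw_k(\mathbb E\xi_k^4)^{1/2}\lesssim\beta n .$$

*Step 5: the coupling.* Start (3.1) from $\nu$, independently of $v$, and drive it by $v$. Let $Z=z(T)$ if $\tau>T$, and let $Z$ be an independent sample from $\nu$ otherwise. Then $Z\sim\nu$.

On $\mathcal A\cap\{\tau>T\}$, inequality (5.11) applies to $z$ and $\bar z$. The complement has probability at most $q+3\sqrt q$. Step 4 and the Cauchy–Schwarz inequality give
$$\mathbb E|Z-\bar z(T)|_+^2\lesssim\lambda_n\frac{\beta n}{\lambda_2}e^{-c\Xi}\le\beta e^{\ell-c\Xi}\lesssim\beta\sigma^4,$$
where the last step uses (5.1). ∎

Lemmas 5.2–5.4 and (5.2) give
$$\operatorname{err}\big(NS(\bar H)N^\top\big)\lesssim h\sigma^2,\qquad\|\mu_{\rm nl}-\mu\|_\infty\lesssim\sigma^3. \tag{5.13}$$
Write $\bar H=N^\top\bar RN$ with $\bar R=\operatorname{diag}(w_k(1+\alpha_k))$, where $1+\alpha_k=\mathbb E\psi_k'(\mu_k+\xi_k)$. By (5.3), (5.5) and (5.1), replacing $\psi_k'$ by $\phi_k'$ changes this expectation by at most $\kappa\,\mathbb E|\xi_k|^3/\epsilon^2\lesssim\sigma_k^2$. Taylor's formula then gives
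$$1+\alpha_k=\phi_k'(\mu_k)+O(\sigma_k^2),\qquad|\alpha_k|\lesssim|\mu_k|+\sigma_k^2. \tag{5.14}$$

**Proof of Theorem 3.6.** Here $NS(\bar H)N^\top=\frac\beta2\widehat Q(\bar R)$. Lemma 5.3, (5.7) and (5.14) give $\|\alpha\|_\infty\lesssim\eta$. By Lemma 2.1(i), multiplying the weights by factors $1+O(\eta)$ changes $\widehat Q$ by a factor $1+O(\eta)$ in the order $\preceq$. Hence (5.13) proves (3.2). The upper bound in (3.3) is Lemma 5.4.

For the lower bound, let $\nabla\Psi=\frac2\beta N^\top R\phi(Nz)$. The killed semigroup is self-adjoint in $L^2(\Theta,e^{-\Psi}dz)$, with Dirichlet form $\frac\beta2\int|\nabla f|^2e^{-\Psi}$ on $H_0^1(\Theta)$. The transition density at a positive time is bounded, so $\nu$ has a bounded density. Therefore $\lambda_*$ is at least the bottom of the spectrum of this form.

Choose $k$ with $r_k=r$ and put $\zeta=\Lambda^{-1}N_k/r$. Then $(N\zeta)_k=1$ and $|\zeta|_+^2=1/r$, so $|\nabla f|^2\ge\lambda_2r(\zeta^\top\nabla f)^2$.

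Each line $z+t\zeta$ meets $\Theta$ in a $t$-interval of length at most $\pi$. On this interval $0\le\partial_t^2\Psi\le\kappa/\sigma^2$. Thus $\Psi$ is the sum of an affine function of $t$, say with slope $b$, and a function with values in $[0,\kappa\pi^2/(2\sigma^2)]$.

For $f$ vanishing at the endpoints, the substitution $f=e^{bt/2}g$ and Wirtinger's inequality give $\int f'^2e^{-bt}\ge\int f^2e^{-bt}$. Integrating over the lines yields
$$\lambda_*\ge\lambda_2\sigma^2e^{-\kappa\pi^2/(2\sigma^2)}\ge\lambda_2e^{-c_1/\sigma^2}.\qquad∎$$

**Proof of Theorem 3.7.** If $\theta=0$, then $\mu=\mu^0=0$, and the claims follow from (5.13) and (3.2).

Let $\theta\ne0$. By (5.7), $\|\mu^0\|_\infty\lesssim\eta$, so the new weights are positive and comparable to the old ones. Lemma 5.2(ii) and $\|\alpha\|_\infty\lesssim\eta$ give $\mathbb E\xi_k^2=\sigma_k^2(1+O(\eta))$. By (5.3) and (5.1),
$$\mathbb E|\psi_k-\phi_k|(\mu_k+\xi_k)\le\kappa\,\mathbb E\xi_k^4/\epsilon^2\lesssim\sigma\sigma_k^2 .$$
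Expanding $\phi_k(\mu_k+\xi_k)$ to second order in $\xi_k$ therefore gives
$$\Gamma_k(\mu)=-\tfrac12\sigma_k^2\tan\theta_k+O\big(\mu_k^2+(\sigma+\eta)\sigma_k^2\big).$$
Since $\mu=-P\Gamma(\mu)$, Lemma 5.3 and (5.7) imply
$$\|\mu-\mu^0\|_\infty\lesssim\|P\|_*\big(\|\mu\|_*^2+(\sigma+\eta)\|s\|_*\big)\lesssim\eta(\sigma+\eta).$$
With (5.13), this proves the estimate for the mean.

Finally, $w_k\phi_k'(\mu_k^0)=R^0_{kk}$. By (5.14), $\bar R_{kk}/R^0_{kk}=1+O(\sigma^2+\eta^2)$. Lemma 2.1(i) and (5.13) complete the proof. ∎

**Proof of Theorem 3.8.** The bound on $\lambda_*$ is Lemma 5.4. By (5.13), it remains to show that
$$\big\|\Lambda^{1/2}\big(S(\bar H)-S(\Lambda)\big)\Lambda^{1/2}\big\|\lesssim\beta\sigma^2(\chi+\ell).$$
Denote the matrix on the left by $E$.

In case (a), put $\Omega=R^{1/2}N\Lambda^{-1/2}$, which has orthonormal columns, and
$$W=\Lambda^{-1/2}(\bar H-\Lambda)\Lambda^{-1/2}=\Omega^\top\operatorname{diag}(\alpha)\,\Omega .$$
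Row $k$ of $\Omega$ has squared length $w_kr_k$. By (5.14) and Lemma 5.3,
$$\|W\|_F^2\le\sum_k\alpha_k^2w_kr_k\le\|\alpha\|_*^2\lesssim(\sigma^2\chi)^2 .$$
The matrix $\tilde S=\Lambda^{1/2}S(\bar H)\Lambda^{1/2}$ has norm at most $\beta$, because $S(\bar H)\preceq\frac\beta2\bar H^{-1}$. Subtracting the two Lyapunov equations gives
$$\Lambda E+E\Lambda=-\Lambda W\tilde S-\tilde SW\Lambda .$$
As $\Lambda$ is positive and diagonal, $|E_{ij}|\le|(W\tilde S)_{ij}|+|(\tilde SW)_{ij}|$. Hence $\|E\|\le2\beta\|W\|_F\lesssim\beta\sigma^2\chi$.

In case (b), and also if $\theta=0$, we have $\|\alpha\|_\infty\lesssim\sigma^2\sqrt\chi$. The function $\Delta=e^{-\bar Ht}a-e^{-\Lambda t}a$ satisfies
$$\Delta'=-\bar H\Delta-(\bar H-\Lambda)e^{-\Lambda t}a,\qquad\Delta(0)=0 .$$
Two applications of Lemma 5.1 give $\|\Delta\|_2\lesssim\sqrt\ell\,\|\alpha\|_\infty|a|_-$. By the integral formula for $S$,
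$$|a^\top(S(\bar H)-S(\Lambda))a|\le\beta\|\Delta\|_2\big(\|e^{-\bar Ht}a\|_2+\|e^{-\Lambda t}a\|_2\big)\lesssim\beta\sigma^2\sqrt{\ell\chi}\,|a|_-^2 .$$
The claim follows from $\sqrt{\ell\chi}\le\ell+\chi$. ∎

**Proof of Theorem 3.9.** Take Example 4.2. There $\ell\le\log(3n^4)$ and $\eta\le\sigma^2\sqrt n$. So Theorem 3.7 applies when $\sigma^2\sqrt n$ is below an absolute constant.

By (4.2), the corrected weights of the path lines are $1+O(\sigma^2)$. By (4.1) and $\|\mu^0\|_\infty\lesssim\eta$, the corrected weight of line $0$ is
$$\cos\mu_0^0-\tan\vartheta\,\sin\mu_0^0\le1-c\sigma^2\sqrt n .$$
The series and parallel laws give
$$\widehat Q(R^0)_{00}\ge\big(\tfrac43-c\sigma^2\sqrt n+O(\sigma^2)\big)^{-1}.$$
Since $\widehat Q_{00}=3/4$, Theorem 3.7 yields
$$\frac{(Q_{\rm nl})_{00}}{(Q_y)_{00}}\ge1+c\sigma^2\sqrt n-O(\sigma^2+\sigma^4n).$$
For large $n$ and small $\sigma^2\sqrt n$, the last term is at most half of $c\sigma^2\sqrt n$. ∎

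**Proof of Corollary 3.10.** In this class $\ell^2\lesssim\sqrt n$, so sufficiency follows from Theorem 3.8. If $s_n\sqrt n\ge s_*>0$ along a subsequence, apply Theorem 3.9 with $\sigma^2\sqrt n=\min\{s_*,c_*\}$. The error then stays at least $c_*\min\{s_*,c_*\}$ along that subsequence. ∎

## 6. Conclusions

Under the stated margin and smallness conditions, the variance formulas of [1] have been shown to describe the nonlinear network during secure operation. For the class of Corollary 3.10, their range of validity is exactly $\sigma^2=o(n^{-1/2})$. The obstruction is a shift of the mean phase differences that accumulates within a cycle-cluster, and for a uniform ratio Theorem 3.7 corrects for it.

The constants have not been optimized, and the logarithmic terms are not claimed to be optimal. Removing the additional factors $\ell$ for non-uniform ratios, and extending the results to oscillators with inertia, remain open.
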